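# Sharp Solvability of the Stein Equation for Zero-Variance Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stein control variate has zero variance exactly when it comes from a solution of the Stein equation. Si, Oates, Duncan, Carin and Briol (2020) gave pointwise conditions on the target and the integrand for a solution to exist in $W^{2,2}(\Pi)\cap W^{1,4}(\Pi)$. We replace these conditions by a Poincaré-type inequality, one moment of the score and one moment of the integrand, and we determine exactly which exponents suffice. The estimates need no curvature bound, their constants do not depend on the dimension, and the exact range of exponents is found for Sobolev spaces of every order. When the score has enough moments, the Poincaré-type inequality is necessary as well as sufficient. We deduce a solvability theorem for heavy-tailed targets and an optimal approximation rate for the variance. We also show that a fourth moment of the score, on which the earlier statement relies, is not enough, whereas every higher moment is.

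## 1 Introduction

We consider the computation of $\Pi[f]=\int f\,\mathrm d\Pi$, where the distribution $\Pi$ has a smooth, positive density $\pi$ on $\mathbb R^d$ with score $b=\nabla\log\pi$. The Langevin Stein operator
$$\mathcal Lv=\Delta v+b\cdot\nabla v$$
produces functions of mean zero without requiring the normalizing constant of $\pi$. These functions serve as *control variates* (CVs): Monte Carlo is applied to $f-\mathcal Lv$ in place of $f$ (Assaraf and Caffarel, 1999; Mira et al., 2013). The variance $J(v)=\mathrm{Var}_\Pi[f-\mathcal Lv]$ vanishes at a solution of the *Stein equation*
$$\mathcal Lu=f-\Pi[f].\tag{1}$$

Si et al. (2020) base their analysis of CVs on the space $\mathcal U=W^{2,2}(\Pi)\cap W^{1,4}(\Pi)$. If $b\in L^4(\Pi)$, then $\mathcal L:\mathcal U\to L^2(\Pi)$ is bounded. A solution $u\in\mathcal U$ then gives $J(v)\le C\|u-v\|_{\mathcal U}^2$, which turns variance reduction into a problem of approximation. Their main result, Proposition 2, asserts that such a solution exists under three conditions:

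- (i) $\Pi[|x|^K]<\infty$ for some $K>8$;
- (ii) $x\cdot b(x)\le-c|x|^{1+\alpha}$ for large $|x|$, where $c>0$ and $\alpha>-1$;
- (iii) $|f(x)|\le C(1+|x|^\beta)$, where $\beta<K/4-2$.

Condition (ii) excludes all polynomial tails. It also excludes any target with local modes arbitrarily far from the origin, however little mass they carry.

This paper gives exact conditions in terms of integrals. As a special case, let $q,r\in(4,\infty)$. A Poincaré inequality, $b\in L^q(\Pi)$ and $f\in L^r(\Pi)$ together guarantee a solution in $\mathcal U$ **if and only if**
$$(q-4)(r-4)\ge8.$$

Earlier work is reviewed in Section 2, and Section 3 sets out the hypotheses and the method. Section 4 states the existence theorem, two converses and a rate of approximation. Section 5 returns to conditions (i)–(iii), extends them to heavy tails, and shows that they are insufficient when the score has only four moments.

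## 2 Background

Existing results on (1) can be grouped by what they assume of the score.

- **Pointwise conditions.** Pardoux and Veretennikov (2001), on whom Si et al. rely, use a radial drift condition. Uniform bounds on derivatives of $u$ are known under strong log-concavity (Mackey and Gorham, 2016), and under Wasserstein decay with a Lipschitz drift (Gorham et al., 2019). Xia et al. (2026) obtain pointwise derivative estimates for singular and unbounded coefficients.
- **Functional inequalities.** A Poincaré inequality gives a solution in $W^{1,2}(\Pi)$ (Courtade et al., 2019; Mijoule et al., 2023). Cattiaux et al. (2012) solve (1) in Lebesgue spaces under slower rates of ergodicity. These results do not reach $\mathcal U$.
- **Integrated curvature.** Chojecki and Komorowski (2020) bound the $W^{2,p}(\Pi)$ norm of $u$ by the $L^r(\Pi)$ norms of $u$ and $\mathcal Lu$, for $p<r$. They assume exponential integrability of a curvature term, and their constants depend on $d$.
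- **Moments of the score.** Liskevich and Semenov (1992) control $\nabla u$ in $L^4(\Pi)$ and $\nabla^2u$ in $L^2(\Pi)$ by a fourth moment of $b$, for *bounded* solutions of the resolvent equation; see also Liskevich (1999). This is the closest precursor of our argument. Solutions of (1), however, are typically unbounded, even for a Gaussian target.

The bare statement $\inf_vJ(v)=0$ needs no solution of (1), since it follows from the essential self-adjointness theorem of Wielens (1985). A solution in $\mathcal U$ says more. When $b\in L^4(\Pi)$, reflexivity shows that a solution exists exactly when $J$ tends to zero along a sequence that is *bounded* in $\mathcal U$.

Rates for Stein CVs were obtained by Oates et al. (2019) on bounded domains. On $\mathbb R^d$, Belomestny et al. (2023) treat strongly log-concave targets and bounded integrands, using truncated CVs that carry a small bias.

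## 3 Methods

Write $\|\cdot\|_p$ for the norm of $L^p(\Pi)$, with the Euclidean norm on vectors and tensors, and put $\bar f=f-\Pi[f]$. A *solution* means a function $u\in W^{1,2}(\Pi)$ that satisfies (1) in distributions. Cutting off and mollifying shows that $C_c^\infty$ is dense in $W^{1,2}(\Pi)$, so this is equivalent to
$$\Pi[\nabla u\cdot\nabla g]=-\Pi[\bar fg]\qquad\text{for all }g\in W^{1,2}(\Pi).\tag{2}$$
In particular, a solution is unique up to an additive constant.

### 3.1 Classes of Targets and Integrands

For $\tau\in[0,1]$, we say that $\Pi$ satisfies $(\mathrm P_\tau)$ with constant $\kappa$ if
$$\|g-\Pi[g]\|_{2/(1+\tau)}^2\le\kappa\|\nabla g\|_2^2\qquad\text{for all }g\in W^{1,2}(\Pi).$$
The case $\tau=0$ is the Poincaré inequality. The condition weakens as $\tau$ grows, and for $\tau>0$ it permits heavy tails (see Bobkov and Zegarlinski, 2010).

Throughout, $q\in(2,\infty)$ is the moment exponent of the score and $r\in[2,\infty)$ is that of the integrand. Define
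$$\frac1a=\frac1r+\tau,\qquad m=(1+\tau)a,\qquad\frac1{p_j}=\frac jq+\Big(1-\frac2q\Big)\frac1m\quad(j\ge1).\tag{3}$$
Here $m\le r$, and $1/p_1$ is a convex combination of $1/2$ and $1/m$. Hence $r\ge p_1>p_2>\cdots$.

For derivatives of order $k\ge3$ we use the further condition
$$(\mathrm H_k)\qquad\nabla^ib\in L^{q/(i+1)}(\Pi)\quad\text{and}\quad\nabla^if\in L^{p_{i+2}}(\Pi)\qquad(1\le i\le k-2),$$
where derivatives of $f$ are weak derivatives. This condition is empty for $k\le2$.

### 3.2 Estimation of the Derivatives

Following Liskevich and Semenov, we bound $\nabla^2u$ in terms of $|b||\nabla u|$, and we bound $\nabla u$ in terms of $\nabla^2u$ by integration by parts. For $u\in L^a(\Pi)$, Hölder's inequality in the second step would give $\nabla u\in L^s(\Pi)$ with $1/s=1/q+1/a$. This exponent is not optimal.

To reach $p_1$, we truncate $u$ at a height proportional to a power of $|\nabla u|$. Below that height we integrate by parts. Above it we use the weighted energy $\Pi[|u|^{m-2}|\nabla u|^2]$, which the equation controls without reference to $b$.

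## 4 Theoretical Assessment

Proofs are deferred to Appendix A. The first result gives existence and regularity.

**Theorem 1.** *Suppose that $\Pi$ satisfies $(\mathrm P_\tau)$, that $b\in L^q(\Pi)$ and $f\in L^r(\Pi)$, and that $a\ge2$. Then (1) has a solution with $\Pi[u]=0$, and*
$$\|u\|_a\le C\kappa\|\bar f\|_r,\qquad\|\nabla^ju\|_{p_j}\le C\kappa^{1-\frac j2}\big(1+\kappa\|b\|_q^2\big)^{\frac j2-\frac1m}\|\bar f\|_r\quad(j=1,2).$$
*The constant $C$ depends only on $q,r,\tau$, and in particular not on $d$.*

*If also $(\mathrm H_k)$ holds and $p_k>1$, then $\nabla^ju\in L^{p_j}(\Pi)$ for $1\le j\le k$. These norms are bounded in terms of $d$, $k$, $\kappa$, the exponents and the norms in the hypotheses.*

For example, under a Poincaré inequality with all moments of $b$ finite, $u\in W^{2,p}(\Pi)$ for every $p<r$. This is the range obtained by Chojecki and Komorowski, here without a curvature condition.

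The exponents cannot be improved in any dimension.

**Theorem 2.** *Fix $d,k\ge1$, $p\in[2,\infty)$ and $q,r,\tau$. The following are equivalent.*

1. *For every $\Pi$ and $f$ on $\mathbb R^d$ satisfying $(\mathrm P_\tau)$, $b\in L^q(\Pi)$, $f\in L^r(\Pi)$ and $(\mathrm H_k)$, equation (1) has a solution in $W^{k,p}(\Pi)$.*
2. *$p\le\min(a,p_k)$.*

*In particular, $(\mathrm P_\tau)$, $b\in L^q(\Pi)$ and $f\in L^r(\Pi)$ guarantee a solution in $\mathcal U$ if and only if*
$$\frac1r+\tau\le\frac14\min\Big\{1,\ (1+\tau)\frac{q-4}{q-2}\Big\}.\tag{4}$$

Theorem 2 concerns a class of targets. There is also a characterization for an individual target.

**Theorem 3.** *Let $r\in(4,\infty)$ and $\tau=1/4-1/r$, and suppose that $b\in L^{4+2/\tau}(\Pi)$. Then (1) has a solution in $\mathcal U$ for every $f\in L^r(\Pi)$ if and only if $\Pi$ satisfies $(\mathrm P_\tau)$.*

By (4), the exponent $4+2/\tau$ is the smallest for which this equivalence holds.

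Proposition 1 of Si et al. shows that the best variance in an increasing family of classes with dense union tends to zero, but it gives no rate. Higher regularity supplies the optimal rate.

**Theorem 4.** *Let $k\ge1$. There are linear spaces $\mathcal V_N$ of compactly supported $C^2$ splines, depending only on $N,k,d$ and of dimension at most $N$, with the following property. Suppose that $\Pi$ satisfies $(\mathrm P_\tau)$ for every $\tau\in(0,1]$. Suppose also that $|x|$, $\nabla^ib$ for $0\le i\le k+1$, and $\nabla^if$ for $0\le i\le k$ have finite moments of all orders. Then*
$$\inf_{v\in\mathcal V_N}J(v)\le CN^{-2k/d}.$$
*For fixed $\Pi$, the constant is uniform over $\|f\|_{C^k}\le1$.*

*Conversely, there is $c=c(\Pi,k)>0$ such that every linear space $\mathcal G\subset L^2(\Pi)$ of dimension at most $N$ satisfies*
$$\sup_{\|f\|_{C^k}\le1}\ \inf_{g\in\mathcal G}\mathrm{Var}_\Pi[f-g]\ge cN^{-2k/d}.$$

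These CVs have mean exactly zero, the integrand may be unbounded, and no convexity is assumed. The theorem concerns approximation error only. Unlike Belomestny et al., we do not analyse the error of fitting $v$ to samples.

## 5 Assessment on Examples

The link with drift conditions is the following lemma. It is an instance of the Lyapunov method for weighted Poincaré inequalities (Cattiaux et al., 2010).

**Lemma 1.** *If $\limsup_{|x|\to\infty}x\cdot b(x)<2-d$ and $\Pi[|x|^K]<\infty$ for some $K\ge2$, then $\Pi$ satisfies $(\mathrm P_{2/K})$.*

*Dissipative Targets:* Integrating (ii) along rays gives $\pi(x)\le C\exp(-c'|x|^{1+\alpha})$. So all moments of $|x|$ are finite, and $(\mathrm P_\tau)$ holds for every $\tau>0$. Taking $\tau$ small in (4) gives the following.

**Corollary 1.** *Assume (ii), and let $b\in L^q(\Pi)$ for some $q>4$. Then (1) has a solution in $\mathcal U$ whenever $f\in L^r(\Pi)$ for some $r>4+8/(q-4)$. This includes every $f$ of polynomial growth.*

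*Heavy-Tailed Targets:* The values $\tau=2/K$, $1/r=1/4-2/K$ and $q=K+4$ satisfy (4) with equality. This reaches the boundary cases $\alpha=-1$ and $\beta=K/4-2$ of conditions (ii) and (iii).

**Corollary 2.** *Assume (i), $\limsup_{|x|\to\infty}x\cdot b(x)<2-d$ and $b\in L^{K+4}(\Pi)$. Then (1) has a solution in $\mathcal U$ for every $f\in L^{4K/(K-8)}(\Pi)$. This includes every $f$ with $|f(x)|\le C(1+|x|^{K/4-2})$.*

A Student distribution with $\nu>8$ degrees of freedom has a bounded score and $x\cdot b(x)\to-(\nu+d)$. It violates (ii), but Corollary 2 covers all integrands with growth exponent $\beta<\nu/4-2$.

*A Score with Only Four Moments:* Corollary 1 recovers the conclusion of Si et al. for every $q>4$. The remaining case $q=4$ is false.

**Proposition 1.** *For each $d\ge2$ there are smooth $\pi>0$ and $f$ satisfying (i)–(iii) with $\alpha=1$ and $\beta=3$, and with $b\in L^4(\Pi)$, such that (1) has no solution in $W^{1,4}(\Pi)$ and none in $W^{2,2}(\Pi)$.*

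The step that fails in the earlier proof is the polynomial bound on $\nabla u$, which does not follow from a condition on the radial part of $b$ alone.

## 6 Conclusion

We have found the exact Sobolev regularity, for integrability exponents $p\ge2$, that a Poincaré-type inequality and finite moments of the score and integrand guarantee for the Stein equation. This corrects the existence theorem of Si et al., removes its pointwise hypotheses, and leads to an optimal approximation rate. We have not treated the endpoints $q=\infty$ and $r=\infty$. Nor have we determined the cost of attaining the rate in Theorem 4 by stochastic optimization.

## Appendix A: Proofs of Theoretical Results

Constants $C,c>0$ may change from line to line, and $\asymp$ denotes a two-sided bound up to such constants.

### A.1 Three Auxiliary Estimates

For a vector field $W$, put
$$\mathrm{div}_\pi W=\nabla\cdot W+b\cdot W,\qquad(\mathrm{curl}\,W)_{ij}=\partial_iW_j-\partial_jW_i.$$
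The first estimate uses the standard device of testing an equation with powers of its solution.

**Lemma 2.** *Assume $(\mathrm P_\tau)$ with $\kappa=1$, and let $a\ge2$, $\Pi[f]=0$ and $\|f\|_r=1$. Then (1) has a solution $u$ with median zero, and*
$$\|u\|_a+\|\nabla u\|_2+\Pi[|u|^{m-2}|\nabla u|^2]\le C(r,\tau).$$

*Proof.* Put $\ell=2/(1+\tau)$ and $H=\{g\in W^{1,2}_{\rm loc}:\nabla g\in L^2(\Pi)\}$. If $g\in H$ is bounded with median zero, then $|g-\Pi[g]|\ge|\Pi[g]|$ on a set of probability at least $1/2$. Hence $|\Pi[g]|\le2\|g-\Pi[g]\|_\ell$, and
$$\|g\|_\ell\le3\|\nabla g\|_2.\tag{5}$$
Truncation extends (5) to all $g\in H$ with median zero.

By the Poincaré inequality on balls, $H$ modulo constants is a Hilbert space under $\|\nabla g\|_2$. Since $1/\ell+1/r\le1/2+1/a\le1$, inequality (5) shows that $g\mapsto\Pi[fg]$ is bounded on this space. The Riesz representation theorem gives $u\in H$ satisfying (2) for all $g\in H$. Normalize $u$ to have median zero.

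Let $u_n$ be $u$ truncated at $\pm n$, and put $E_n=\Pi[|u_n|^{m-2}|\nabla u_n|^2]$. Note that $m\ge2$, $(m-1)/a=1-1/r$ and $\ell m/2=a$. Apply (2) to $|u_n|^{m-2}u_n$, and apply (5) to $|u_n|^{m/2-1}u_n$. This gives
$$(m-1)E_n\le\|u_n\|_a^{m-1},\qquad\|u_n\|_a^m\le\tfrac94m^2E_n.$$
So $\|u_n\|_a$ and $E_n$ are bounded in terms of $m$, and we may let $n\to\infty$. Finally, $a\ge2$ gives $u\in W^{1,2}(\Pi)$ and $\|\nabla u\|_2^2\le\|f\|_2\|u\|_2\le C$. ∎

**Lemma 3.** *Let $1<p<\infty$, and let $W\in W^{1,p}(\mathbb R^d;\mathbb R^d)$ have compact support. Then*
$$\|\nabla W\|_p\le C_p\big(\|\mathrm{div}_\pi W\|_p+\|\mathrm{curl}\,W\|_p+\big\||b||W|\big\|_p\big),$$
*where $C_p$ depends only on $p$.*

*Proof.* Let $R_i=\partial_i(-\Delta)^{-1/2}$. Stein (1983) proved that $g\mapsto(R_ig)_i$ is bounded from $L^p(\mathrm dx)$ to $L^p(\mathrm dx;\mathbb R^d)$, with a bound independent of $d$.

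Apply this to $\sum_j\xi_jg_j$, where the $\xi_j$ are independent random signs. The Kahane–Khintchine inequality then gives a dimension-free bound for $(g_j)_j\mapsto(R_ig_j)_{ij}$. By duality, the map $(\Omega_{lj})_{lj}\mapsto(\sum_lR_l\Omega_{lj})_j$ also has a dimension-free bound.

For a compactly supported field $V\in W^{1,p}$, the identity
$$\partial_iV_j=-R_i\Big(R_j(\nabla\cdot V)+\sum_lR_l(\mathrm{curl}\,V)_{lj}\Big)$$
therefore yields
$$\|\nabla V\|_{L^p(\mathrm dx)}\le C_p\big(\|\nabla\cdot V\|_{L^p(\mathrm dx)}+\|\mathrm{curl}\,V\|_{L^p(\mathrm dx)}\big).$$
Take $V=\pi^{1/p}W$, and use $\partial_iV_j=\pi^{1/p}(\partial_iW_j+b_iW_j/p)$. ∎

The next lemma is the source of the sharp exponent.

**Lemma 4.** *Let $m\ge2$, $s=p_1$ and $p=p_2$. Let $u\in W^{2,s}_{\rm loc}$ and $W=\chi\nabla u$, where $\chi\in C_c^\infty$ and $0\le\chi\le1$. Put*
$$X=\|W\|_s,\qquad D=\|\nabla W\|_p+\|\mathrm{div}_\pi W\|_p,\qquad E=\Pi[|u|^{m-2}|\nabla u|^2].$$
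*If $E<\infty$, then $X^2\le C(q,m)\,E^{1/(m-1)}D^{(m-2)/(m-1)}$.*

*Proof.* If $m=2$, then $s=2$ and the claim is immediate. Assume $m>2$ and $X>0$, so that $D,E>0$. Put $\theta=1-s/q\in(0,1)$. From (3),
$$s-2=\theta(m-2),\qquad\frac{s-2+\theta}{s}+\frac1p=1.\tag{6}$$

Fix a smooth, odd, non-decreasing function $\psi$ that satisfies $\psi(z)=z$ on $[-1,1]$ and is constant on $[2,\infty)$. For $t>0$, $y\in\mathbb R$ and $w\in\mathbb R^d$, define
$$\Phi(y,w)=t|w|^{s-2+\theta}\,\psi\Big(\frac y{t|w|^\theta}\Big)\,w,\qquad\Phi(y,0)=0.$$
This map is $C^1$, and
$$\Phi=O(|w|^{s-1+\theta}),\qquad\partial_y\Phi=O(|w|^{s-1}),\qquad\nabla_w\Phi=O(|w|^{s-2+\theta}).$$
Since $(u,W)\in W^{1,s}_{\rm loc}$, mollification shows that $Z=\Phi(u,W)$ belongs to $W^{1,1}$ and obeys the chain rule. It has compact support, so $\Pi[\mathrm{div}_\pi Z]=\int\nabla\cdot(\pi Z)\,\mathrm dx=0$.

Where $W=0$ we have $\mathrm{div}_\pi Z=0$ almost everywhere. Elsewhere, with $z=u/(t|W|^\theta)$ and $e=W/|W|$,
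$$\begin{aligned}\mathrm{div}_\pi Z={}&\psi'(z)|W|^{s-2}W\cdot\nabla u\\&+t|W|^{s-2+\theta}\Big\{\psi(z)\,\mathrm{div}_\pi W+\big[(s-2+\theta)\psi(z)-\theta z\psi'(z)\big]\,e^\top(\nabla W)e\Big\}.\end{aligned}$$
The first term is non-negative. It is at least $|W|^s$ where $|z|\le1$, because $W\cdot\nabla u\ge|W|^2$. The functions $\psi(z)$ and $z\psi'(z)$ are bounded. Integrating, and using Hölder's inequality with (6), gives
$$\Pi\big[|W|^s\mathbf 1_{\{|u|\le t|W|^\theta\}}\big]\le CtX^{s-2+\theta}D.$$

On the complementary set, (6) gives $|W|^{s-2}\le(|u|/t)^{m-2}$. Therefore
$$X^s\le CtX^{s-2+\theta}D+t^{2-m}E.$$
Choose $t=X^{-\theta}(E/D)^{1/(m-1)}$ and divide by $X^{s-2}$. ∎

### A.2 Proof of Theorem 1

By linearity and the change of variable $x\mapsto x/\sqrt\kappa$, we may assume that $\Pi[f]=0$, $\|f\|_r=1$ and $\kappa=1$. This change of variable multiplies $b$ by $\sqrt\kappa$ and $\nabla^ju$ by $\kappa^{j/2-1}$.

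Let $u$ be given by Lemma 2, and put $s=p_1$, $p=p_2$ and $B=1+\|b\|_q$. We have $p>1$, because $q>2$ and $m\ge2$. Interior elliptic regularity gives $u\in W^{2,r}_{\rm loc}\subset W^{2,s}_{\rm loc}$.

**The first two derivatives.** Fix an integer $n\ge q/2$. Let $\chi=\eta^n$, where $\eta\in C_c^\infty$, $0\le\eta\le1$ and $|\nabla\eta|\le1/n$. Such an $\eta$ can be taken equal to one on any prescribed ball. Use the notation of Lemma 4, and note that $X<\infty$.

We have
$$|\nabla\chi||\nabla u|\le|W|^{1-1/n}|\nabla u|^{1/n},\qquad\frac{1-1/n}{s}+\frac1{2n}\le\frac1s+\frac1q=\frac1p.$$
Hölder's inequality and Lemma 2 therefore give
$$\big\||\nabla\chi||\nabla u|\big\|_p\le X^{1-1/n}\|\nabla u\|_2^{1/n}\le C(1+X).$$
Moreover,
$$\mathrm{div}_\pi W=\chi f+\nabla\chi\cdot\nabla u,\qquad|\mathrm{curl}\,W|\le2|\nabla\chi||\nabla u|,\qquad\big\||b||W|\big\|_p\le\|b\|_qX.$$
Lemma 3 now yields $D\le C(1+BX)$. By Lemmas 2 and 4,
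$$X^2\le C(1+BX)^{(m-2)/(m-1)}.$$
Considering the cases $BX\le1$ and $BX>1$, we obtain $X\le CB^{1-2/m}$. It follows that
$$\|\chi\nabla^2u\|_p\le D+C(1+X)\le CB^{2-2/m}.$$
The constants depend only on $q,r,\tau$. Let the ball increase to $\mathbb R^d$, subtract $\Pi[u]$ from $u$, and undo the scaling. This gives the stated bounds.

**Higher derivatives.** Let $3\le j\le k$, and suppose the claim holds for orders below $j$. Since $f\in W^{j-2,p_j}_{\rm loc}$, interior regularity gives $u\in W^{j,p_j}_{\rm loc}$. For a multi-index $\nu$ of order $j-2$, the function $v=\partial^\nu u$ satisfies
$$\mathcal Lv=\partial^\nu f-\sum_{0\ne\mu\le\nu}\binom\nu\mu\,\partial^\mu b\cdot\nabla\partial^{\nu-\mu}u.$$
For $0\le i\le j-2$ we have $(i+1)/q+1/p_{j-1-i}=1/p_j$. Hence $\mathcal Lv$, $|b||\nabla v|$ and $\nabla v$ all belong to $L^{p_j}(\Pi)$, with norms controlled by the hypotheses and the induction. Apply Lemma 3 to $\chi\nabla v$, use $|\nabla\chi|\le1$, and let the ball increase again. This bounds $\|\nabla^2v\|_{p_j}$. ∎

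### A.3 Proof of Theorem 2

Theorem 1 shows that statement 2 implies statement 1. For the converse, let $p>\min(a,p_k)$. We first take $d=1$.

**Construction.** Choose parameters
$$0<\rho<\frac1r,\qquad\sigma<\tau,\qquad0<\lambda<\frac{1+\sigma}{q-2},\qquad\gamma=1+\frac\sigma\lambda,$$
with $\sigma>0$ if $\tau>0$. We take $(\rho,\sigma,\lambda)$ sufficiently close to
$$\Big(\frac1r,\ \tau,\ \frac{1+\tau}{q-2}\Big).\tag{7}$$
Then $0<\gamma<q-1$ and $\gamma\ne1$. Define
$$w(x)=\big(\sin^2x+\operatorname{sech}^{2\lambda}x\big)^{1/2},\qquad\pi(x)\propto w(x)^\gamma\operatorname{sech}x,\qquad f(x)=\sinh(\rho x).$$
The density is smooth, positive and even, so $\Pi[f]=0$. The function $f$ and all its derivatives lie in $L^r(\Pi)$.

Let $0=x_0<x_1<\cdots$ be the non-negative zeros of the sine function. Put
$$I_n=[x_n-x_1/2,\ x_n+x_1/2],\qquad\varepsilon_n=\operatorname{sech}^\lambda x_n\asymp e^{-\lambda x_n}.$$
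On $I_n$ we have $w\asymp\varepsilon_n+|x-x_n|$. Consequently
$$\int_{I_n}w^t\,\mathrm dx\asymp\begin{cases}1,&t>-1,\\\varepsilon_n^{1+t},&t<-1.\end{cases}\tag{8}$$

**Moments of the score.** We have $|(w^2)'|\le Cw$, and every higher derivative of $w^2$ is bounded. Since $w$ is bounded, the chain rule gives $|(\log\pi)^{(i)}|\le C_iw^{-i}$ for $i\ge1$. By (8),
$$\Pi[w^{-q}]\asymp\sum_n\exp\big\{x_n[\lambda(q-2)-\sigma-1]\big\}<\infty.$$
Thus $b\in L^q(\Pi)$ and $(\mathrm H_k)$ holds.

**The inequality $(\mathrm P_\tau)$.** For $x\ge0$, (8) gives
$$R(x):=\int_0^x\frac{\mathrm dy}{\pi(y)}\le Ce^{(1+\max(\sigma,0))x}.$$
If $\tau>0$, then $\Pi[R(|x|)^{1/(1+\tau)}]<\infty$. The Cauchy–Schwarz bound $|g(x)-g(0)|^2\le R(|x|)\|g'\|_2^2$ then gives $(\mathrm P_\tau)$.

If $\tau=0$, then $\sup_{x>0}\Pi([x,\infty))R(x)<\infty$. By the criterion of Muckenhoupt (1972), this is equivalent to the Hardy inequality
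$$\int_0^\infty(g-g(0))^2\,\mathrm d\Pi\le C\int_0^\infty(g')^2\,\mathrm d\Pi.$$
Symmetry then gives $(\mathrm P_0)$.

**The solution.** Suppose that $u\in W^{k,p}(\Pi)$ is a solution. Then $(\pi u')'=\pi f$, and $\pi u'$ is Lebesgue integrable. Therefore
$$u'=-F/\pi,\qquad F(x)=\int_x^\infty f\pi\,\mathrm dy\asymp e^{-(1-\rho)x}\quad(x\ge0).$$
In particular, $-u'\asymp e^{\rho x}w^{-\gamma}$ on $[0,\infty)$.

Suppose first that $p>a$. The function $u$ is decreasing on $[0,\infty)$. Across $I_n$, for $n\ge1$, it drops by at least $ce^{\rho x_n}\varepsilon_n^{1-\gamma}\asymp e^{(\rho+\sigma)x_n}$. Integrating over $I_{n+1}$ gives
$$\Pi[|u-u(0)|^p]\ge c\exp\big\{x_n[p(\rho+\sigma)-1]\big\}.$$
For parameters near (7) the right side is unbounded in $n$, a contradiction.

Suppose instead that $p>p_k$. The functions $\log F$ and $\log\operatorname{sech}$ are Lipschitz on $[0,\infty)$. Hence, uniformly for $y\in[-1,1]$,
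$$v_n(y):=\frac{u'(x_n+\varepsilon_ny)}{u'(x_n)}\longrightarrow(1+y^2)^{-\gamma/2}.$$
The limit is not a polynomial, so its derivative of order $k-1$ is not identically zero. Since $v_n^{(k-1)}$ converges to that derivative in distributions, $\liminf_n\|v_n^{(k-1)}\|_{L^p[-1,1]}>0$. For large $n$ it follows that
$$\begin{aligned}\Pi[|u^{(k)}|^p]&\ge c\,e^{-x_n}\varepsilon_n^{\gamma+1}\big(e^{\rho x_n}\varepsilon_n^{1-\gamma-k}\big)^p\\&\asymp\exp\big\{x_n[p(\rho+\sigma+k\lambda)-(1+\sigma+2\lambda)]\big\}.\end{aligned}$$
At the values (7), the square bracket equals $q\lambda(p/p_k-1)>0$. It remains positive nearby, and we again have a contradiction.

**Higher dimensions.** Take the product of $\Pi$ with a standard Gaussian on $\mathbb R^{d-1}$, and let $f$ depend on the first coordinate only. The moment conditions persist.

Let $Ag$ denote the average of $g$ over the Gaussian coordinates. The Gaussian Poincaré inequality gives $\|g-Ag\|_2\le\|\nabla g\|_2$. Together with the one-dimensional inequality for $Ag$, this proves $(\mathrm P_\tau)$ for the product. If $u$ were a solution in $W^{k,p}$ for the product, then $Au$ would be one in dimension one, by (2) and Jensen's inequality.

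**The space $\mathcal U$.** Condition (4) says precisely that $a\ge4$ and $p_1\ge4$. It is therefore necessary, by the case $k=1$, $p=4$. It also forces $q>4$, so that $1/p_2=1/p_1+1/q<1/2$. Theorem 1 then gives $u\in\mathcal U$. ∎

### A.4 Proof of Theorem 3

With $q=4+2/\tau$, condition (4) holds with equality. This proves sufficiency.

For necessity, let $Tf$ be the solution with mean zero. For $f,h\in L^r(\Pi)$, equation (2) gives
$$\Pi[h\,Tf]=-\Pi[\nabla Tf\cdot\nabla Th]=\Pi[f\,Th].$$
This symmetry shows that $T:L^r(\Pi)\to L^4(\Pi)$ has a closed graph, and so is bounded. It then also gives $\|Tf\|_{r'}\le C\|f\|_{4/3}$, where a prime denotes the conjugate exponent.

Put $\ell=2/(1+\tau)$. The Riesz–Thorin theorem at the midpoint of these two bounds yields $\|Tf\|_\ell\le C\|f\|_{\ell'}$ for simple $f$. Hence
$$\|\nabla Tf\|_2^2=-\Pi[f\,Tf]\le C\|f\|_{\ell'}^2.$$
For $g\in W^{1,2}(\Pi)$ we conclude that
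$$\big|\Pi[f(g-\Pi[g])]\big|=\big|\Pi[\nabla Tf\cdot\nabla g]\big|\le C\|f\|_{\ell'}\|\nabla g\|_2.$$
Taking the supremum over simple $f$ with $\|f\|_{\ell'}\le1$ gives $(\mathrm P_\tau)$. ∎

### A.5 Proof of Theorem 4

We use the standard spline quasi-interpolant (Schumaker, 2007, Chapter 12). For $h\in(0,1]$ and compactly supported $g\in W^{k+2,p}(\mathrm dx)$, it gives a combination $S_hg$ of tensor-product B-splines of degree $k+2$ on the grid $h\mathbb Z^d$. Each of these B-splines is supported within distance $Ch$ of $\operatorname{supp}g$, and
$$\|g-S_hg\|_{W^{2,p}(\mathrm dx)}\le Ch^k\|g\|_{W^{k+2,p}(\mathrm dx)}.\tag{9}$$

Theorem 1, with $q,r$ large and $\tau$ small, gives $u\in W^{k+2,p}(\Pi)$ for every finite $p$. For fixed $\Pi$, these norms are bounded uniformly over $\|f\|_{C^k}\le1$. Also $J(v)\le C\|u-v\|_{W^{2,4}(\Pi)}^2$, so it suffices to approximate $u$ in this norm.

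**Localization.** Put $q=\max(2d,64k)$ and $\delta=1/(64k)$. Since $b\in L^q(\Pi)$, we have $\pi^{1/q}\in W^{1,q}(\mathrm dx)$. By Morrey's inequality, $\pi^{1/q}$ is bounded and $\frac12$-Hölder continuous. Define
$$G=(1+|x|^2)^{-1/\delta}\,\frac{\pi}{\sup\pi},\qquad V=-\log G\ge0.$$
Then $G^{1/q}$ is also $\frac12$-Hölder continuous. The Cauchy–Schwarz inequality and the moments of $|x|$ give $\Pi[G^{-1/2}]<\infty$. Hence
$$\Pi(G\le t)\le Ct^{1/2}.\tag{10}$$

Choose $\zeta\in C_c^\infty(-1,1)$ whose integer translates sum to one, and write $u=\sum_{n\ge0}u_n$ with $u_n=\zeta(V-n)u$. The derivatives of $V$ of orders $1,\dots,k+2$ have all moments, so $\sup_n\|u_n\|_{W^{k+2,64}(\Pi)}<\infty$. On $\operatorname{supp}u_n$ we have
$$G\le e^{1-n},\qquad\pi\ge ce^{-n},\qquad|x|\le e^{\delta(n+1)/2}.$$
The lower bound on $\pi$ gives the first estimate below. Hölder's inequality and (10) give the second:
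$$\|u_n\|_{W^{k+2,64}(\mathrm dx)}\le Ce^{n/64},\qquad\|u_n\|_{W^{2,4}(\Pi)}\le Ce^{-n/16}.\tag{11}$$

**Approximation.** Let $h\in(0,1)$ and $n_0=16k\log(1/h)$. For $0\le n\le n_0$, put $h_n=he^{\delta n}\le h^{1/2}$ and $e_n=u_n-S_{h_n}u_n$.

Hölder continuity of $G^{1/q}$ shows that $G\le C(e^{-n}+h^{q/4})\le Ce^{-n}$ on $\operatorname{supp}e_n$. By (10), this set has probability at most $Ce^{-n/2}$. Using Hölder's inequality, the boundedness of $\pi$, (9) and (11), we obtain
$$\|e_n\|_{W^{2,4}(\Pi)}\le Ce^{-n/16}\|e_n\|_{W^{2,64}(\mathrm dx)}\le Ce^{-n/16}h_n^ke^{n/64}=Ch^ke^{-n/32}.$$
Set $v=\sum_{n\le n_0}S_{h_n}u_n$. Summing this estimate, and using (11) for $n>n_0$, gives $\|u-v\|_{W^{2,4}(\Pi)}\le Ch^k$.

The function $v$ lies in the span of the B-splines of mesh $h_n$ supported in $\{|x|\le Ce^{\delta n/2}\}$, for $0\le n\le n_0$. This span depends only on $h,k,d$. Its dimension is at most $C\sum_n(e^{\delta n/2}/h_n)^d\le Ch^{-d}$. Choosing $h\asymp N^{-1/d}$ proves the upper bound for large $N$. For the remaining $N$, take $\mathcal V_N=\{0\}$.

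**Lower bound.** This is the usual argument for Kolmogorov widths. Divide $[0,1]^d$ into $M\asymp N$ congruent cubes, with $M\ge2(N+1)$. Place in each cube a translate $\phi_i$ of one smooth bump, scaled so that $\|\sum_i\pm\phi_i\|_{C^k}\le1$ and $\|\phi_i\|_{L^2(\mathrm dx)}^2\asymp M^{-1-2k/d}$.

With independent random signs, the expected squared distance in $L^2([0,1]^d)$ from $\sum_i\pm\phi_i$ to $\mathcal G+\mathbb R$ is at least
$$(M-N-1)\|\phi_1\|_{L^2(\mathrm dx)}^2\ge cN^{-2k/d}.$$
Since $\pi$ is bounded below on the cube, the claim follows. ∎

### A.6 Proof of Lemma 1

Let $\omega=(1+|x|^2)^{-1}$ and $Y=\omega x$. Then $|Y|^2\le\omega$ and
$$\mathrm{div}_\pi Y=\omega\,\big(d+x\cdot b-2|x|^2\omega\big).$$
By hypothesis, $c\omega\le-\mathrm{div}_\pi Y+C\mathbf 1_B$ for some ball $B$. Multiply by $g^2$, where $g\in C_c^\infty$, integrate by parts, and apply Young's inequality. This gives
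$$\Pi[g^2\omega]\le C\big(\|\nabla g\|_2^2+\Pi[g^2\mathbf 1_B]\big).$$
By density, the inequality holds on $W^{1,2}(\Pi)$.

Apply it to $g-g_B$, where $g_B$ is the Lebesgue average of $g$ over $B$. The Poincaré inequality on $B$ gives $\Pi[(g-g_B)^2\omega]\le C\|\nabla g\|_2^2$. With $\tau=2/K$, Hölder's inequality then yields
$$\|g-g_B\|_{2/(1+\tau)}^2\le\|1/\omega\|_{K/2}\,\Pi[(g-g_B)^2\omega]\le C\|\nabla g\|_2^2.$$
Replacing $g_B$ by $\Pi[g]$ costs at most a factor of four. ∎

### A.7 Proof of Proposition 1

It suffices to treat $d=2$, since further Gaussian coordinates do not affect the argument. For $(x,y)\in\mathbb R^2$, put
$$\varepsilon(x)=(1+x^2)e^{-x^2}\in(0,1],\qquad G=y^2+\varepsilon^2,\qquad\pi\propto Ge^{-x^2-y^2}.$$

**The target.** Let $\Lambda=\varepsilon'/\varepsilon=-2x^3/(1+x^2)$. Then $x\Lambda\le0$, $|\Lambda|\le2|x|$, and $\Lambda'$ is bounded. The score is
$$b=\big(-2x+2\Lambda\varepsilon^2/G,\ \ -2y+2y/G\big).$$
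Hence $(x,y)\cdot b\le2-2(x^2+y^2)$. So (ii) holds with $\alpha=1$, and (i) holds for every $K$.

Also $|b_1|\le6|x|$, and
$$\Pi[(y/G)^4]\le C\int e^{-x^2}\int\frac{y^4}{G^3}\,\mathrm dy\,\mathrm dx=C'\int\frac{\mathrm dx}{1+x^2}<\infty.$$
Thus $b\in L^4(\Pi)$.

**The integrand.** Let $H=\arctan(y/\varepsilon)$, $u=xH$ and $f=\mathcal Lu$. With $Q=y\varepsilon/G$, we have $|Q|\le1/2$ and
$$H_y=\frac\varepsilon G,\qquad H_{yy}+\frac{2y}GH_y=0,\qquad H_x=-\Lambda Q,\qquad Q_x=\Lambda Q\Big(1-\frac{2\varepsilon^2}G\Big).$$
It follows that $u_x=O(1+x^2)$ and $u_{xx}=O(1+|x|^3)$. Therefore
$$f=u_{xx}+b_1u_x-2xQ=O(1+|x|^3),$$
which is (iii) with $\beta=3$ and any $K>20$. The function $f$ is odd in $y$, so $\Pi[f]=0$.

**The solution.** Since $u_y^2G\le x^2$, we have $u\in W^{1,2}(\Pi)$. Hence $u$ is the unique solution up to a constant. Integrating only over $0<y<\varepsilon(x)$ gives
$$\Pi[u_y^4]\ge c\int\frac{x^4}{1+x^2}\,\mathrm dx=\infty,\qquad\Pi[u_{yy}^2]\ge c\int\frac{x^2}{1+x^2}\,\mathrm dx=\infty.$$
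Both $W^{1,4}(\Pi)$ and $W^{2,2}(\Pi)$ are contained in $W^{1,2}(\Pi)$, so neither contains a solution. ∎
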